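\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\hL}{\hat{\mathbf{L}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Rs}{\overline{R}_{1s}}

\begin{document}

\title{A Short Proof of the One-sided Weak Secrecy Inner Bound for the Two-way Wiretap Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi, Chen, Vinck and Tang gave an inner bound for the discrete memoryless two-way wiretap channel with block feedback, where the messages of one user must be weakly secret over many blocks. We give a short proof of this bound. The users run an ordinary two-way code, and the confidential user bins its indices by a partition that is selected by the message it has just decoded. The eavesdropper's channel enters through one mutual information inequality. No message splitting, one-time pad, multiple-access resolvability or list-size bound, or elimination of auxiliary rates is needed. The proof also removes a penalty term and the side condition from the region. One misprint in the original statement must be corrected: the bound on the open rate has to be conditioned on the time-sharing variable, as it is at the end of the original proof. Two examples show that the statement is false without this correction, and that the corrected statement cannot be proved with codes that ignore the feedback.
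\end{abstract}

\begin{IEEEkeywords}
two-way wiretap channel, one-sided secrecy, feedback, random binning, privacy amplification
\end{IEEEkeywords}

\section{Introduction}

\subsection{Binning and feedback in the wiretap channel}
Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} protected a message by assigning it a bin of codewords and sending a random member of the bin. Later work separated the two tasks of such a code. Bennett, Brassard, Cr\'epeau and Maurer \cite{BBCM} showed that universal hashing turns a partly secret string into a shorter secret one. Maurer and Wolf \cite{MW} applied this privacy amplification to independent repetitions of a fixed code. Hayashi and Matsumoto \cite{HM} and Bellare, Tessaro and Vardy \cite{BTV} built wiretap codes by inverting a hash function in front of an ordinary channel code.

When feedback is available, the usual method is to obtain a key in one block and use it as a one-time pad on part of the next message, as in Ahlswede and Cai \cite{AC} and Ardestanizadeh et al.\ \cite{AFJK}. If joint secrecy is not required, a message that the receiver already knows can itself serve as the key \cite{CKS}.

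\subsection{Two-way wiretap channel}
Tekin and Yener \cite{TY} added an eavesdropper to Shannon's two-way channel \cite{Shannon}. For joint secrecy of both messages, El Gamal et al.\ \cite{EKYE} and Pierrot and Bloch \cite{PB} combined cooperative jamming with key exchange.

Qi, Chen, Vinck and Tang \cite{QCVT} asked for secrecy of the messages of user 1 only, measured over all blocks together. Their main result is an inner bound \cite[Theorem 1]{QCVT}. Its proof splits the confidential message, encrypts one part with a key sent by user 2, and twice applies a list-size bound for the eavesdropper's multiple-access channel. Five auxiliary rates are then removed by Fourier--Motzkin elimination.

The closest later work is by Chen and Hayashi \cite{CH26,HC26}, who prove strong secrecy, which is more than is asked in \cite{QCVT} or proved here. Their non-adaptive argument is the simplest earlier one that we know. It uses the multiple-access resolvability bound of \cite{HC23} and eliminates two auxiliary rates. It gives the region of \cite{QCVT} for a constant time-sharing variable $Q$, under strict feasibility conditions, and the convex hull of these regions. Their adaptive argument adds a one-time pad with an imperfect key and a coupling between the true and the decoded key. Neither region contains the whole region of \cite{QCVT}, whose eavesdropper terms are not conditioned on $Q$; see Section \ref{Sec_Adder}.

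\subsection{Contributions of This Paper and Organization}
We prove the inner bound of \cite{QCVT} in its original setting: finite alphabets, weak secrecy, arbitrary $Q$, and block feedback used by user 1 only. The only change is the correction of a misprint (Remark \ref{Rem_Misprint}). The outer bound of \cite{QCVT} is a separate result and is not treated.

The proofs in \cite{QCVT,CH26,HC26} fix in advance which parts of the two codebook indices are to be secret. They must therefore control how the eavesdropper's uncertainty is divided between the users, and this is the source of the multiple-access analysis and its three rate conditions. We let the confidential message be a hash of the current index of user 1 \emph{and} the previous index of user 2. Then only the total uncertainty matters, and the total is bounded in one line. As a by-product, the terms $I(U_1;Z)$ and $I(U_2;Z)$ disappear from the region.

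The tools are known: Shannon's code \cite{Shannon}, hashing over repetitions \cite{BBCM,MW}, encoding by inverting the hash \cite{HM,BTV}, and the use of one message to protect another \cite{CKS}. Our contribution is to hash across two consecutive blocks, which reduces the secrecy analysis to the chain rule \eqref{Eq_Idea}. Apart from basic entropy inequalities, the proof quotes only the textbook joint typicality lemma, and uses it only for reliability.

Section \ref{Sec_Model} gives the model, Section \ref{Sec_Main} the results, and Section \ref{Sec_Examples} the two examples. The proof is in the appendices and does not depend on the examples.

\section{System Model}\label{Sec_Model}
The channel $p(y_1,y_2,z|x_1,x_2)$ is memoryless. User $i$ sends $X_i$ and receives $Y_i$, and the eavesdropper receives $Z$ only. All alphabets are finite, and logarithms are to base 2. As in \cite{QCVT}, communication takes $b\geq 2$ blocks of $n$ channel uses, and the first block carries no message. A code has the following parts.
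\begin{itemize}
\item \emph{Messages.} In block $j\in[2:b]$, user 1 has a confidential message $\bM_1(j)\in\mathcal{M}_1$ and user 2 has an open message $\bM_2(j)\in\mathcal{M}_2$. All messages are independent and uniform.
\item \emph{Encoders.} User 2 generates $X_2^n(j)$ from $\bM_2(j)$. User 1 generates $X_1^n(j)$ from $\bM_1(j)$ and a feedback signal, namely the data of user 2 that it decoded in block $j-1$. Both may use fresh private randomness in each block.
\item \emph{Decoders.} After block $j$, each user estimates the other's message from its own data, inputs and outputs so far.
\end{itemize}
Let $\bZ(j)$ be the eavesdropper's observation in block $j$. We write $\bZ^b=(\bZ(1),\dots,\bZ(b))$ and $(\bM_1)_2^j=(\bM_1(2),\dots,\bM_1(j))$.

\begin{Definition}\label{Def_Ach}
A pair $(\Rs,R_2)$ is \emph{achievable under one-sided weak secrecy} if, for every $b\geq2$, every $\epsilon>0$ and all large $n$, there is a code with $\frac1n\log|\mathcal{M}_1|\geq\Rs-\epsilon$ and $\frac1n\log|\mathcal{M}_2|\geq R_2-\epsilon$ that decodes each message with error probability at most $\epsilon$ and satisfies
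\begin{equation*}
\frac1n I\big((\bM_1)_2^b;\bZ^b\big)\leq\epsilon .
\end{equation*}
\end{Definition}

Letting $\epsilon\to0$ slowly with $n$ gives code sequences as in \cite{QCVT}, with the usual closure of the rate region. Surplus message bits can be turned into private randomness without increasing the error or the leakage. Rates are counted per message-carrying block; counting the first block too multiplies them by $(b-1)/b$.

\section{Main Result}\label{Sec_Main}
We first state a form of privacy amplification. Call a map $\phi(\cdot,\cdot)$ \emph{balanced} if, for each fixed second argument, it takes every value of its codomain equally often.

\begin{Lemma}\label{Lem_Bin}
Let $V=(V_1,V_2)\in\{0,1\}^{k_1}\times\{0,1\}^{k_2}$ and $W$ be finite random variables, and let $(\bV_1,\bV_2,\bW)$ consist of $t$ independent copies of $(V_1,V_2,W)$. For every integer $k$ with $0\leq k\leq t\min\{k_1,H(V|W)\}$, there is a balanced map $\phi:\{0,1\}^{tk_1}\times\{0,1\}^{tk_2}\to\{0,1\}^k$ such that
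\begin{equation*}
H\big(\phi(\bV_1,\bV_2)\,\big|\,\bW\big)\geq k-1-\sqrt{t}\,(k_1+k_2+2).
\end{equation*}
\end{Lemma}
\begin{IEEEproof}
See Appendix \ref{App_Lemma}.
\end{IEEEproof}

Let $\mathcal{P}$ be the set of distributions $p(q)p(u_1|q)p(u_2|q)p(x_1|u_1)p(x_2|u_2)$ on finite alphabets. For $p\in\mathcal{P}$ put
\begin{equation*}
I_1=I(U_1;Y_2|X_2,Q),\qquad I_2=I(U_2;Y_1|X_1,Q),\qquad I_Z=I(U_1,U_2;Z|Q).
\end{equation*}

\begin{Theorem}\label{Thm_Main}
For the discrete memoryless two-way wiretap channel with feedback and any $p\in\mathcal{P}$, every nonnegative pair with
\begin{equation}\label{Eq_Region}
\Rs\leq\min\{I_1,\ I_1+I_2-I_Z\},\qquad R_2\leq I_2
\end{equation}
is achievable under one-sided weak secrecy.
\end{Theorem}
\begin{IEEEproof}
See Appendix \ref{App_Theorem}.
\end{IEEEproof}

The argument has three steps.
\begin{itemize}
\item Take Shannon's two-way code of length $m$, with indices $L_1,L_2$ of rates close to $I_1,I_2$. The eavesdropper learns at most about $mI_Z$ bits, so $H(L_1,L_2|Z^m)$ is at least about $m(I_1+I_2-I_Z)$.
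\item Run this code $t$ times in each block. User 1 chooses its index string $\bL_1(j)$ at random subject to $\phi(\bL_1(j),\bL_2(j-1))=\bM_1(j)$. Since $\phi$ is balanced, the index strings of all blocks are independent and uniform.
\item When considering $\bM_1(j)$, reveal $\bL_1(j-1)$ to the eavesdropper. The earlier messages then tell her nothing more. Her uncertainty per run about the two arguments of $\phi$ is
\begin{equation}\label{Eq_Idea}
\underbrace{H(L_1|Z^m)}_{\text{block }j}+\underbrace{H(L_2|L_1,Z^m)}_{\text{block }j-1}=H(L_1,L_2|Z^m),
\end{equation}
and Lemma \ref{Lem_Bin} applies.
\end{itemize}
The full proof uses user 1's estimate of $L_2$ in place of $L_2$, so errors in the feedback need no separate leakage analysis.

\begin{Corollary}[{\cite[Theorem 1]{QCVT}}, read as in Remark \ref{Rem_Misprint}]\label{Cor_QCVT}
For $p\in\mathcal{P}$ with $I_2\geq I(U_2;Z)$, let $\mathcal{R}^{In}(p)$ be the set of nonnegative pairs with
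\begin{equation}\label{Eq_QCVT}
\Rs\leq\min\{I_1+I_2-I(U_1,U_2;Z),\ I_1-I(U_1;Z)\},\qquad R_2\leq I_2 .
\end{equation}
Every pair in $\mathbf{Conv}\bigcup_p\mathcal{R}^{In}(p)$ is achievable under one-sided weak secrecy. The same holds if the three terms involving $Z$ are conditioned on $Q$.
\end{Corollary}
\begin{IEEEproof}
The Markov chain $Q\to(U_1,U_2)\to Z$ gives $I(U_1,U_2;Z)\geq I_Z$, and mutual information is nonnegative. So either version of \eqref{Eq_QCVT} implies \eqref{Eq_Region}. The union over $p$ of the regions \eqref{Eq_Region} is already convex. Indeed, choose between two members of $\mathcal{P}$ by a biased coin and append the outcome to $Q$, $U_1$ and $U_2$. The result lies in $\mathcal{P}$, and its $I_1,I_2,I_Z$ are the corresponding averages.
\end{IEEEproof}

\begin{Remark}\label{Rem_Misprint}
The statement printed in \cite{QCVT} has $R_2\leq I(U_2;Y_1|X_1)$. The proof in \cite[Appendix B]{QCVT} ends with $R_2\leq I(U_2;Y_1|X_1,Q)$, which is the bound in \eqref{Eq_QCVT}. The conditioning on $Q$ cannot be omitted; see Section \ref{Sec_Misprint}.
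\end{Remark}

\section{Numerical examples}\label{Sec_Examples}
In both examples $S$ and $T$ are bits, and $h$ is the binary entropy function.

\subsection{Adder channel at the eavesdropper}\label{Sec_Adder}
This example shows that a proof of Corollary \ref{Cor_QCVT} must use the feedback. Let $X_1$ be a bit, let $X_2=(S,T)$, and let
\begin{equation*}
Y_1=T,\qquad Y_2=X_1,\qquad Z=X_1+S\in\{0,1,2\}.
\end{equation*}
Take $U_i=X_i$ and $Q=S$, where $S$, $T$ and $X_1\oplus S$ are independent, $S$ and $T$ are uniform, and $\Pr\{X_1\neq S\}=2/3$. Then $I_1=h(1/3)$, $I_2=1$, $I(U_1;Z)=I(U_2;Z)=1/3$ and $I(U_1,U_2;Z)=h(1/3)+1/3$. Hence \eqref{Eq_QCVT} contains
\begin{equation}\label{Eq_Point}
(\Rs,R_2)=(\log3-1,\ 1)\approx(0.585,\ 1).
\end{equation}

Now suppose that $X_1$ and $S$ are independent. The probabilities $a=\Pr\{X_1=1,S=0\}$ and $c=\Pr\{X_1=0,S=1\}$ satisfy $ac\leq1/16$. The standard inequality $h(x)\leq2\sqrt{x(1-x)}$ gives
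\begin{equation}\label{Eq_Half}
H(X_1|Z)=(a+c)\,h\Big(\frac{a}{a+c}\Big)\leq2\sqrt{ac}\leq\frac12 .
\end{equation}
If user 1 ignores the feedback, user 2 learns about its message only through $X_1^n$. Secrecy, Fano's inequality and \eqref{Eq_Half} then give $n\Rs\leq H(X_1^n|Z^n)+o(n)\leq n/2+o(n)$. So no such code attains \eqref{Eq_Point}. A separation of this kind, for binary channels with noiseless legitimate links, was proved earlier in \cite{HC26}.

The non-adaptive and adaptive regions in \cite[(16) and (52)]{CH26} use constant $Q$, and both imply $\Rs+R_2\leq I_1-I(U_1;Z)+I_2$. On this channel the right side equals $I(U_1;X_1|Z)+I_2$, which is at most $3/2$ by \eqref{Eq_Half}. Thus \eqref{Eq_Point} lies outside their closed convex hull. Theorem \ref{Thm_Main}, with $Q$ and $S$ constant and $X_1,T$ uniform, gives $(1,1)$.

\subsection{A channel without an eavesdropper}\label{Sec_Misprint}
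Let $X_1=(S,T)$, let $X_2$ be a bit, let $Z$ be constant, and let
\begin{equation*}
Y_1=Y_2=Y=\big(S,\ X_2,\ T\cdot\mathbf{1}\{S=X_2\}\big).
\end{equation*}
In any code of Section \ref{Sec_Model}, the two inputs at each time are independent. By Fano's inequality, $\Rs+R_2$ is therefore at most the maximum of $H(Y|X_2)+H(Y|X_1)$ over independent inputs. Write $\Pr\{S=0\}=(1+\alpha)/2$ and $\Pr\{X_2=0\}=(1+\beta)/2$. Since $h((1+\alpha)/2)\leq1-\alpha^2/2$,
\begin{equation*}
H(Y|X_2)+H(Y|X_1)\leq H(S)+\Pr\{S=X_2\}+H(X_2)\leq\frac52-\frac{\alpha^2-\alpha\beta+\beta^2}{2}\leq\frac52 .
\end{equation*}
Take $U_i=X_i$ and $Q=X_2$, where $X_2$, $T$ and $S\oplus X_2$ are independent, $X_2$ and $T$ are uniform, and $\Pr\{S=X_2\}=3/5$. Then $I_1=h(2/5)+3/5$ and $I(U_2;Y_1|X_1)=h(2/5)$, and all terms involving $Z$ vanish. The misprinted bound would allow the sum rate $2h(2/5)+3/5>2.54$, which is impossible.

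\appendices

\section{Proof of Lemma \ref{Lem_Bin}}\label{App_Lemma}
Choose $\Phi$ uniformly among the balanced maps, independently of $(\bV,\bW)$, where $\bV=(\bV_1,\bV_2)$. Two distinct arguments have the same image with probability at most $2^{-k}$. Indeed, the probability is $2^{-k}$ if their second components differ, and $(2^{tk_1-k}-1)/(2^{tk_1}-1)$ otherwise.

Put $\xi=-\log p(\bV|\bW)$, so that $\E\xi=tH(V|W)\geq k$. Then
\begin{align*}
H(\Phi(\bV)|\bW,\Phi)
&=-\E\log\sum_{\mathbf{v}}p(\mathbf{v}|\bW)\,\mathbf{1}\{\Phi(\mathbf{v})=\Phi(\bV)\}\\
&\stackrel{(a)}{\geq}-\E\log\big(2^{-\xi}+2^{-k}\big)
\ \geq\ \E\min\{\xi,k\}-1
\ \stackrel{(b)}{\geq}\ k-1-\sqrt{\operatorname{Var}\xi},
\end{align*}
where $(a)$ is Jensen's inequality for the average over $\Phi$ with $(\bV,\bW)$ fixed, and $(b)$ uses $\min\{\xi,k\}\geq k-|\xi-\E\xi|$.

The variable $\xi$ is a sum of $t$ independent copies of $\xi_1=-\log p(V|W)$. With $d=k_1+k_2$ we have $\E\,2^{\xi_1}\leq2^d$. The inequality $y\leq2^y$ gives $0\leq\xi_1\leq d+2\cdot2^{(\xi_1-d)/2}$, so $(\E\xi_1^2)^{1/2}\leq d+2$ by the triangle inequality. Hence $\operatorname{Var}\xi\leq t(d+2)^2$. Some value $\phi$ of $\Phi$ does at least as well as the average. \hfill\IEEEQED

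\section{Proof of Theorem \ref{Thm_Main}}\label{App_Theorem}
Fix $p\in\mathcal{P}$, an integer $t\geq1$ and $\delta>0$. Put $m=\lfloor n/t\rfloor$ and $k_i=\lfloor m\max\{I_i-\delta,0\}\rfloor$. In the last $n-mt$ uses of each block both users send fixed letters. The resulting outputs are independent of everything else, and we discard them.

\subsection{Codebook Generation}
\emph{The inner code.} This is Shannon's random code \cite{Shannon}. The codebook $\mathcal{C}$ consists of an i.i.d.\ sequence $Q^m$ and, given $Q^m$, independent codewords $U_i^m(l)\sim\prod_{s=1}^m p(u_{is}|Q_s)$ for $l\in\{0,1\}^{k_i}$ and $i=1,2$. In one \emph{run} of the code, $L_1$ and $L_2$ are independent and uniform, and user $i$ forms $X_i^m$ by passing $U_i^m(L_i)$ through $p(x_i|u_i)$. User 2 outputs the unique $\hat L_1$ whose codeword is jointly typical with $(Q^m,X_2^m,Y_2^m)$, or a fixed index if there is no unique one. User 1 finds $\hat L_2$ in the same way.

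On average over $\mathcal{C}$, the true codeword passes the test with probability tending to one. A wrong codeword of user 1 is independent of $(X_2^m,Y_2^m)$ given $Q^m$, and $I(U_1;X_2,Y_2|Q)=I_1$. By the joint typicality lemma \cite[Sec.~2.5]{EK}, with a small enough typicality parameter, it passes with probability at most $2^{-m(I_1-\delta/2)}$. There are at most $2^{m(I_1-\delta)}$ wrong codewords. The other direction is symmetric, so the average error probability tends to zero. Moreover,
\begin{equation*}
I(L_1,L_2;Z^m|\mathcal{C})=H(Z^m|\mathcal{C})-H(Z^m|\mathcal{C},L_1,L_2)\leq mH(Z|Q)-mH(Z|U_1,U_2,Q)=mI_Z .
\end{equation*}
Consider the two requirements
\begin{equation}\label{Eq_Inner}
\Pr\{(\hat L_1,\hat L_2)\neq(L_1,L_2)\}\leq\delta,\qquad I(L_1,L_2;Z^m)\leq m(I_Z+\delta).
\end{equation}
By Markov's inequality, the random codebook violates them with probabilities $o(1)$ and at most $I_Z/(I_Z+\delta)<1$, respectively. For large $m$ we may therefore fix a codebook satisfying both. For this codebook, Fano's inequality gives
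\begin{equation}\label{Eq_Total}
H^*:=H(L_1,\hat L_2|Z^m)\geq H(L_1,L_2|Z^m)-H(L_2|\hat L_2)\geq k_1+k_2-m(I_Z+\delta)-1-\delta k_2 .
\end{equation}

\emph{The bins.} Take two independent runs of the fixed code, mark one with primes, and put
\begin{equation*}
V=(L_1,\hat L_2'),\qquad W=(Z^m,L_1',Z'^{\,m}).
\end{equation*}
By independence and the chain rule,
\begin{equation*}
H(V|W)=H(L_1|Z^m)+H(\hat L_2|L_1,Z^m)=H^* .
\end{equation*}
Let $k=\lfloor t\min\{k_1,H^*\}\rfloor$ and fix the map $\phi$ given by Lemma \ref{Lem_Bin}. The codebook and $\phi$ are public. The message sets are $\mathcal{M}_1=\{0,1\}^k$ and $\mathcal{M}_2=\{0,1\}^{tk_2}$.

\subsection{Encoding}
In block $j$, user $i$ sends a string $\bL_i(j)$ of $t$ indices by using the inner code $t$ times, and the other user obtains the estimate $\hL_i(j)$. In block 1 both strings are drawn privately and uniformly. For $j\geq2$, user 2 sets $\bL_2(j)=\bM_2(j)$, and user 1 draws $\bL_1(j)$ uniformly among the strings satisfying
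\begin{equation}\label{Eq_Enc}
\phi\big(\bL_1(j),\hL_2(j-1)\big)=\bM_1(j).
\end{equation}
The map $\phi$ is balanced and the messages are fresh and uniform. Hence the pair $(\bL_1(j),\bL_2(j))$ is uniform given everything that happened before block $j$. It follows that the tuples
\begin{equation*}
\mathbf{B}(j)=\big(\bL_1(j),\bL_2(j),\hL_1(j),\hL_2(j),\bZ(j)\big),\qquad j\in[1:b],
\end{equation*}
are independent, and that each is distributed as $t$ independent runs of the inner code.

\subsection{Decoding and Reliability}
User 1 outputs $\hL_2(j)$, and user 2 outputs $\phi(\hL_1(j),\bL_2(j-1))$. Both are correct if the $2t$ runs in blocks $j-1$ and $j$ are decoded correctly. By \eqref{Eq_Inner}, each error probability is at most $2t\delta$.

\subsection{Information Leakage Rate}
Fix $j\geq2$ and let $\bW(j)=(\bZ(j),\bL_1(j-1),\bZ(j-1))$. By \eqref{Eq_Enc}, the earlier messages $(\bM_1)_2^{j-1}$ are determined by $\bL_1(j-1)$ and $\mathbf{B}(1),\dots,\mathbf{B}(j-2)$. So $((\bM_1)_2^{j-1},\bZ^b)$ is a function of $\bW(j)$ and the tuples $\mathbf{B}(i)$ with $i\notin\{j-1,j\}$. Those tuples are independent of $(\bM_1(j),\bW(j))$, which by \eqref{Eq_Enc} is a function of $\mathbf{B}(j-1)$ and $\mathbf{B}(j)$. Therefore
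\begin{equation*}
H\big(\bM_1(j)\,\big|\,(\bM_1)_2^{j-1},\bZ^b\big)\geq H\big(\bM_1(j)\,\big|\,\bW(j)\big)\geq k-1-\sqrt t\,(k_1+k_2+2).
\end{equation*}
The last step is the defining property of $\phi$, since $(\bL_1(j),\hL_2(j-1),\bW(j))$ consists of $t$ independent copies of $(V,W)$. Summing over $j$ and subtracting from $H((\bM_1)_2^b)=(b-1)k$ gives
\begin{equation}\label{Eq_Leak}
I\big((\bM_1)_2^b;\bZ^b\big)\leq(b-1)\big(1+\sqrt t\,(k_1+k_2+2)\big).
\end{equation}

\subsection{Rate Analysis}
Let $n\to\infty$ with $t$ and $\delta$ fixed. Since $m(I_i-\delta)-1\leq k_i\leq mI_i$, the bounds \eqref{Eq_Total} and \eqref{Eq_Leak} give
\begin{gather*}
\liminf\frac kn\geq\min\{I_1,\ I_1+I_2-I_Z\}-(3+I_2)\delta,\qquad \liminf\frac{tk_2}{n}\geq I_2-\delta,\\
\limsup\frac1n I\big((\bM_1)_2^b;\bZ^b\big)\leq\frac{(b-1)(I_1+I_2)}{\sqrt t}.
\end{gather*}
Given $b$ and $\epsilon$, choose $t$ so that the last bound is below $\epsilon$. Then choose $\delta$ so that $2t\delta$ and $(3+I_2)\delta$ are below $\epsilon$. For all large $n$, the code satisfies Definition \ref{Def_Ach} for every pair in \eqref{Eq_Region}. \hfill\IEEEQED

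\end{document}
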